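# Local Updates on Nested Neighborhoods for Distributed Nonsmooth Optimization: Beating the Worst-Case Communication Complexity for Almost Every Data Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of private smooth strongly convex losses and a shared nonsmooth term over a network. For condition number $\kappa$ and spectral gap $1-\rho$, the FlexATC framework of Guo, Shi, Xu and Cao needs $\mathcal O(\sqrt{\kappa/(1-\rho)}\log\epsilon^{-1})$ communication rounds, which is optimal in the worst case. We show that this worst case requires an exceptional assignment of the losses to the agents. For every family of losses, and all but a fraction $\delta$ of the assignments, $\tilde{\mathcal O}\big((\sqrt\kappa\,(1-\rho)^{-1/4}+(1-\rho)^{-1/2})\log\epsilon^{-1}\big)$ rounds suffice. No similarity of the losses is assumed, and $\delta$ and the dimension enter only through logarithms. On every graph we give nearly matching upper and lower bounds of order $D+\Gamma\sqrt\kappa$, where $D$ is the diameter and $\Gamma\le\sqrt D$ measures the growth of balls. For arbitrary assignments, we also show that one relaxation parameter replaces the network term of the FlexATC rate by its geometric mean with the function term.

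## 1 Introduction

A network of $n\ge2$ agents has to solve

$$\min_{x\in\mathbb R^d}\Big\{\frac1n\sum_{i=1}^n f_i(x)+r(x)\Big\}.\tag{1}$$

Each loss $f_i$ is $L$-smooth, $\mu$-strongly convex and accessible to a single agent. The convex term $r$ is known to all. The cost of interest is the number of rounds in which neighbors exchange vectors.

Put $\kappa=L/\mu$. Adapt-then-combine (ATC) methods such as NIDS solve (1) in $\mathcal O((\kappa+(1-\rho)^{-1})\log\epsilon^{-1})$ rounds (Li, Shi & Yan 2019, Xu et al. 2021). ProxSkip (Mishchenko et al. 2022) saves rounds by communicating only with probability $p$. Guo et al. (2026) extended this mechanism to a family of ATC methods, FlexATC, indexed by two matrices $A,B$. Their main result, Theorem 2 of that paper, is the linear rate

$$\max\{1-\gamma,\ 1-p^2\sigma\},\qquad \gamma\triangleq1-\max\{(1-\alpha L)^2,(1-\alpha\mu)^2\},\tag{2}$$

where $\alpha$ is the stepsize and $\sigma$ is the smallest positive eigenvalue of $B$. With one gossip step per communication, this gives $\mathcal O(\sqrt{\kappa/(1-\rho)}\log\epsilon^{-1})$ rounds when $\kappa\ge1/(1-\rho)$.

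Methods based on momentum or Chebyshev gossip reach the same order for every $\kappa$ (Kovalev, Salim & Richtárik 2020, Song et al. 2024), and Scaman et al. (2017) proved a matching lower bound. If the local Hessians are close to each other, $\kappa$ can be replaced by a smaller ratio, but the factor $(1-\rho)^{-1/2}$ still multiplies its square root (Tian et al. 2022).

That lower bound puts two kinds of losses at opposite ends of a path. It does not apply when the losses are unrelated to the positions of their owners. This happens, for example, when the losses are drawn independently from one population, however heterogeneous, or when a data set is split at random as in the experiments of Guo et al. (2026). We show that the product $\sqrt\kappa\cdot(1-\rho)^{-1/2}$ can then be reduced by a polynomial factor; see Table 1.

**Table 1.** Communication rounds, without the factor $\log\epsilon^{-1}$. The last two rows omit polylogarithmic factors, and $\xi>0$ is any fixed number.

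| Result | Placements | General network | Ring | Square grid |
|---|---|---|---|---|
| FlexATC, single gossip | all | $\sqrt{\frac{\kappa}{1-\rho}}+\frac1{1-\rho}$ | $n\sqrt\kappa+n^2$ | $\sqrt{n\kappa}+n$ |
| Worst-case optimal methods | all | $\sqrt{\frac{\kappa}{1-\rho}}$ | $n\sqrt\kappa$ | $\sqrt{n\kappa}$ |
| **Theorem 1**, single gossip | all | $\sqrt{\frac{\kappa}{1-\rho}}$ | $n\sqrt\kappa$ | $\sqrt{n\kappa}$ |
| **Theorem 3** | almost all | $\frac{\sqrt\kappa}{(1-\rho)^{1/4}}+\frac1{\sqrt{1-\rho}}$ | $\sqrt{n\kappa}+n$ | $n^{\xi}(\sqrt\kappa+\sqrt n)$ |
| **Theorem 4**, lower bound | almost all | attained by rings | $\sqrt{n\kappa}+n$ | $\sqrt\kappa+\sqrt n$ |

We make three contributions.

- Our main result is an algorithm, NestLU, in which nested neighborhoods of one agent perform the local updates. For every family of losses and almost every placement, it needs $\tilde{\mathcal O}((D+\sqrt{D\kappa})\log\epsilon^{-1})$ rounds on a graph of diameter $D$.
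- On every connected graph, we show that the complexity for almost every placement is $D+\Gamma\sqrt\kappa$, up to logarithms and an arbitrarily small power of $D$. The lower bound allows unlimited local computation. On grids of dimension at least two, $\Gamma=\Theta(1)$, so the costs of the network and of the conditioning add instead of multiplying.
- For every placement, we improve the term $p^2\sigma$ in (2) to a constant times $p\sqrt{\sigma\gamma}$. This removes the restriction $\kappa\ge1/(1-\rho)$ without momentum or multiple gossip steps.

Section 2 describes the setting and the algorithms. Section 3 contains the convergence rates, the complexity bounds and the lower bound. Section 4 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|z\|_Q^2=\langle z,Qz\rangle$, and $B^\dagger$ is the pseudoinverse of $B$. Bold vectors stack one block per agent, and $n\times n$ matrices act on them blockwise. The solution of (1) is $x^\star$. For $\epsilon,\delta\in(0,1/2]$ we put $K=\lceil\ln\epsilon^{-1}\rceil$. The symbol $\tilde{\mathcal O}$ hides a fixed power of $\ln(nd\kappa K/\delta)$.

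## 2 Framework: Relaxed FlexATC and NestLU

### 2.1 Problem and network settings

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. The function $r$ is proper, closed and convex, and its proximal mapping is available.

**Assumption 2.** The graph is undirected and connected, with diameter $D$. The mixing matrix $W$ is symmetric, vanishes on pairs of distinct nonadjacent agents, and satisfies $W\mathbf 1=\mathbf 1$ and $\rho\triangleq\|W-\mathbf 1\mathbf 1^{\sf T}/n\|\in(0,1)$.

A *placement* is a permutation $\pi$ of $[n]$, under which agent $i$ holds $f_{\pi(i)}$. Problem (1) does not depend on $\pi$. In one round, each agent may send one vector to each neighbor.

List the agents by increasing distance from agent $i$, starting with $i$ itself. Let $\mathrm{rad}_i(m)$ be the distance from $i$ to the $m$-th agent of the list, and define

$$\Gamma\triangleq\min_{i\in[n]}\ \max_{m\in[n]}\frac{\mathrm{rad}_i(m)}{\sqrt m}.\tag{3}$$

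An agent $o$ that attains the minimum is called the *leader*. Since $\mathrm{rad}_i(2)=1$ and $\mathrm{rad}_i(m)\le\min\{m,D\}$, we have $1/\sqrt2\le\Gamma\le\sqrt D$.

We also use the classical estimate (Chung, Faber & Manteuffel 1994)

$$D\le\big\lceil\ln(2n)/\sqrt{1-\rho}\,\big\rceil.\tag{4}$$

To see it, let $k$ be the right-hand side and $P_k$ the Chebyshev polynomial of degree $k$. The matrix $P_k(W/\rho)/P_k(1/\rho)$ is within $1/P_k(1/\rho)<1/n$ of $\mathbf 1\mathbf 1^{\sf T}/n$ in operator norm. It therefore has no zero entry, which forces $D\le k$.

### 2.2 Algorithm description

**Relaxed FlexATC.** Let $F(\boldsymbol x)=\sum_if_{\pi(i)}(x_i)$ and $R(\boldsymbol x)=\sum_ir(x_i)$.

**Assumption 3.** $A$ and $B$ are polynomials in $W$ with $A\mathbf 1=\mathbf 1$, $A,B\succeq0$, $\mathrm{null}(B)=\mathrm{span}(\mathbf 1)$, and $B\preceq I-A^2\preceq4\sqrt B$.

This assumption is used only in Theorem 1. It adds $A\succeq0$ and $I-A^2\preceq4\sqrt B$ to the conditions of Guo et al. (2026). Every method in their Table 2 satisfies it, because each has $(A,B)=(V,I-V)$ or $(V^2,(I-V)^2)$ with $0\preceq V\preceq I$.

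Let $\theta_k$ be independent Bernoulli$(p)$ coins and let $\eta\in(0,1]$. Starting from any $\boldsymbol s^0$ and from $\boldsymbol y^0=0$, iterate

$$\begin{aligned}
\boldsymbol x^k&=\mathrm{prox}_{\alpha R}(\boldsymbol s^k),\\
\boldsymbol z^k&=(1-\eta)\boldsymbol s^k+\eta\big(\boldsymbol x^k-\alpha\nabla F(\boldsymbol x^k)\big)+\boldsymbol y^k,\\
\boldsymbol s^{k+1}&=\boldsymbol z^k-\theta_k(I-A)\boldsymbol z^k,\qquad
\boldsymbol y^{k+1}=\boldsymbol y^k-p\theta_kB\boldsymbol z^k .
\end{aligned}\tag{5}$$

The choice $\eta=1$ is FlexATC.

**NestLU.** The parameters are integers $c\ge2$, $q\ge c^2$ and $H\ge1$ with $q^{H-1}\le\kappa$. Define

$$\begin{aligned}
&\lambda_0=\mu,\qquad m_j=q^{H-j},\qquad \lambda_j=32L/m_j&&(1\le j\le H),\\
&q_j=\lambda_{j+1}/\lambda_j,\qquad T_j=\lfloor c\sqrt{q_j}\rfloor&&(0\le j<H).
\end{aligned}$$

Note that $\lambda_j\ge\mu$ and $1<q_j\le32\kappa$.

Before the run we draw a *sample tree* of tuples of labels. Its root, at level $0$, is $(1,\dots,n)$. A tuple $S$ at level $j<H$ has $c$ children $S_1,\dots,S_c$. Each child consists of $m_{j+1}$ entries of $S$, drawn uniformly with replacement, and all draws are independent.

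The *depth* of a label is the last level at which it occurs. We hand out the labels in order of decreasing depth to the agents in order of increasing distance from the leader. This preparation does not look at the losses. It needs a shared seed, the ordering of the agents, and a breadth-first tree rooted at the leader.

Let $h_i$ be the loss of the agent with label $i$, minus $\frac\mu2\|x\|^2$. It is convex and $L$-smooth. Let $h_S$ be the average of $h_i$ over the entries of $S$. The leader *queries* $\nabla h_S(x)$ by sending $x$ down the breadth-first tree as far as the agents of $S$, and collecting the weighted sum on the way back.

All subproblems have the form

$$\Pi_{S,\lambda}(v)\triangleq\arg\min_x\Big\{h_S(x)+r(x)+\frac\lambda2\|x-v\|^2\Big\}.$$

In particular $x^\star=\Pi_{\mathrm{root},\mu}(0)$. The proximal gradient map

$$G_{S,\lambda,v}(w)\triangleq\mathrm{prox}_{r/(L+\lambda)}\Big(\frac{Lw-\nabla h_S(w)+\lambda v}{L+\lambda}\Big)$$

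is a contraction with factor $L/(L+\lambda)$ and fixed point $\Pi_{S,\lambda}(v)$. Hence, for $\lambda\ge\mu$, the computable number $\Delta\triangleq(1+L/\lambda)\|w-G_{S,\lambda,v}(w)\|$ satisfies

$$\|w-\Pi_{S,\lambda}(v)\|\le\Delta\le3\kappa\|w-\Pi_{S,\lambda}(v)\|.\tag{6}$$

---

**Algorithm 1** NestLU, executed by the leader

For $k=0,\dots,K-1$, set $x^{k+1}=\mathrm{Solve}_0(\mathrm{root},0,x^k)$. Then broadcast $x^K$.

Procedure $\mathrm{Solve}_j(S,v,w)$ approximates $\Pi_{S,\lambda_j}(v)$ from the starting point $w$.

1. If $j=H$, apply $G_{S,\lambda_H,v}$ to $w$ a total of $c$ times and return the result.
2. Compute $\Delta$ for $\lambda=\lambda_j$, and return $w$ if $\Delta=0$. Set $\tau=\Delta/(216\kappa^{3/2}q_j\sqrt d)$ and $x_{-1}=x_0=w$.
3. For $t=0,\dots,T_j-1$:
   - (a) *Extrapolation.* Set $y_t=x_t+\frac{\sqrt{q_j}-1}{\sqrt{q_j}+1}(x_t-x_{t-1})$ and $v_t=y_t+(v-y_t)/q_j$.
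   - (b) *Local updates.* Set $u_0=y_t$. For $l=1,\dots,c$, set
   $$u_l=\mathrm{Solve}_{j+1}\Big(S_l,\ v_t-\frac{\nabla h_S(u_{l-1})-\nabla h_{S_l}(u_{l-1})}{\lambda_{j+1}},\ u_{l-1}\Big).$$
   - (c) *Rounding.* Draw a fresh shift $U_t$ uniformly from $[0,1)$. Set $x_{t+1}=\tau\lfloor u_c/\tau+U_t\rfloor$, coordinate by coordinate.
4. Return $x_{T_j}$.

---

The sample tree is never redrawn. This keeps the frequently used samples close to the leader, but it threatens to make the iterates depend on those samples. Step (c) removes the dependence: with high probability it returns exactly the rounding of $\Pi_{S,\lambda_{j+1}}(v_t)$, a point whose definition does not involve the children of $S$.

### 2.3 Relation to existing algorithms

**1) ATC methods.** When $r=0$, iteration (5) is FlexATC with stepsize $\eta\alpha$. Hu & Huang (2023) showed that smaller stepsizes can improve the $p^2$ term of ProxSkip. Our proof of Theorem 1 adds a cross term to the Lyapunov function of Guo et al. (2026). This device is standard in hypocoercivity (Dolbeault, Mouhot & Schmeiser 2015) and for primal-dual dynamics (Qu & Li 2019).

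**2) Statistical preconditioning.** Step (b) uses the corrected subproblem of DANE (Shamir, Srebro & Zhang 2014), and step (a) is the accelerated proximal point scheme of Catalyst (Lin, Mairal & Harchaoui 2015). A hierarchy of sample sizes also appears in nested variance reduction (Zhou, Xu & Gu 2018).

The closest results that exploit random data placement are Shamir (2016), Lee et al. (2017) and Hendrikx et al. (2020). They store many samples on each machine and use a central server. Here an agent holds one arbitrary loss, so a large sample can only be reached across a large distance.

**3) Reuse of randomness.** Random shifting and rounding, as a way to reuse one seed, is due to Saks & Zhou (1999); see also Hoza & Klivans (2018). We use it to reuse the agents near the leader.

## 3 Main theoretical results

We begin with four lemmas on NestLU. They use the standard fact that a nonnegative $\beta$-smooth function $\phi$ satisfies

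$$\|\nabla\phi\|^2\le2\beta\phi,\qquad\text{so that }\sqrt\phi\text{ is }\sqrt{\beta/2}\text{-Lipschitz}.\tag{7}$$

**Lemma 1.** A query at level $j$ takes at most $2\varrho_j$ rounds, where $\varrho_0=D$ and $\varrho_j=\mathrm{rad}_o(\min\{n,c^jm_j\})$ for $j\ge1$. If $\pi$ is uniformly random, then the list $(h_1,\dots,h_n)$ is independent of the sample tree.

*Proof:* Every entry of a child is an entry of its parent. Hence the labels that occur at level $j\ge1$ are exactly those of depth at least $j$. There are at most $c^jm_j$ of them, and they go to the agents nearest to the leader.

Let $\iota$ map labels to agents. It is determined by the sample tree. Given the tree, $\pi\circ\iota$ is a uniform permutation, so it is independent of the tree. The list $(h_i)$ is a function of $\pi\circ\iota$. $\square$

In Lemmas 2–4 we may therefore regard $h_1,\dots,h_n$ as fixed.

**Lemma 2.** Fix $S$, $v$, $u$ and $\lambda=32L/m\ge\mu$, with $m$ a positive integer. Let $\hat x=\Pi_{S,\lambda}(v)$, and define

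$$\mathcal D_i(x)=h_i(x)-h_i(\hat x)-\langle\nabla h_i(\hat x),x-\hat x\rangle,\qquad
\Psi(x)=\Big(\|x-\hat x\|^2+\frac2\lambda\mathcal D_S(x)\Big)^{1/2},$$

where $\mathcal D_S$ is the average of $\mathcal D_i$ over $S$. Let $S'=(i_1,\dots,i_m)$ consist of independent uniform entries of $S$, and put

$$u^\sharp=\Pi_{S',\lambda}\big(v-(\nabla h_S(u)-\nabla h_{S'}(u))/\lambda\big).$$

Then $\Psi$ is $2\sqrt\kappa$-Lipschitz and $\mathbb E\Psi(u^\sharp)\le\Psi(u)/2$.

*Proof:* By (7), the Lipschitz constant of $\Psi$ is at most $\sqrt{1+L/\lambda}\le2\sqrt\kappa$.

Let $\xi_i=\nabla\mathcal D_S(u)-\nabla\mathcal D_i(u)$, and let $\bar\xi$ be its average over $S'$. For a uniform entry $i$ of $S$ we have $\mathbb E\xi_i=0$ and, by (7), $\mathbb E\|\xi_i\|^2\le2L\mathcal D_S(u)$. The point $u^\sharp$ minimizes

$$\mathcal D_{S'}(x)+\psi(x)+\langle\bar\xi,x\rangle,\qquad \psi(x)=r(x)+\frac\lambda2\|x-v\|^2+\langle\nabla h_S(\hat x),x\rangle.\tag{8}$$

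Both $\mathcal D_{S'}$ and the $\lambda$-strongly convex function $\psi$ are minimized at $\hat x$. Hence $\|u^\sharp-\hat x\|\le\|\bar\xi\|/\lambda$. Comparing the values of (8) at $u^\sharp$ and $\hat x$ gives

$$\mathbb E\Big[\mathcal D_{S'}(u^\sharp)+\frac\lambda2\|u^\sharp-\hat x\|^2\Big]\le\frac{\mathbb E\|\bar\xi\|^2}\lambda\le\frac{\mathcal D_S(u)}{16}.\tag{9}$$

It remains to compare $a=\mathbb E\mathcal D_{S'}(u^\sharp)$ with $b=\mathbb E\mathcal D_S(u^\sharp)$. We use the replace-one argument of Bousquet & Elisseeff (2002). Let $u'$ minimize (8) after $i_1$ is replaced by an independent copy $i_0$. The new objective has the subgradient

$$\tfrac1m\big(\nabla\mathcal D_{i_0}(u^\sharp)-\nabla\mathcal D_{i_1}(u^\sharp)+\xi_{i_0}-\xi_{i_1}\big)$$

at $u^\sharp$. By symmetry $\mathbb E\mathcal D_{i_1}(u^\sharp)=a$, and by independence $\mathbb E\mathcal D_{i_0}(u^\sharp)=\mathbb E\mathcal D_{i_1}(u')=b$. Strong convexity and (7) yield

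$$\mathbb E\|u'-u^\sharp\|^2\le\frac{6L}{m^2\lambda^2}\big(a+b+2\mathcal D_S(u)\big).$$

By (7) again, $\mathcal D_{i_1}(u')\le2\mathcal D_{i_1}(u^\sharp)+L\|u'-u^\sharp\|^2$. Therefore

$$b\le2a+\frac6{1024}\big(a+b+2\mathcal D_S(u)\big),$$

which implies $b\le3a+\mathcal D_S(u)/16$. Together with (9), this gives $b+\frac\lambda2\mathbb E\|u^\sharp-\hat x\|^2\le\mathcal D_S(u)/4$. Thus $\mathbb E\Psi(u^\sharp)^2\le\Psi(u)^2/4$, and Jensen's inequality finishes the proof. $\square$

The *ideal run* of a call $\mathrm{Solve}_j(S,v,w)$ is obtained by replacing step (b) with $u_c=\hat x_t\triangleq\Pi_{S,\lambda_{j+1}}(v_t)$. It depends only on $(S,v,w)$ and on the shifts $U_t$ of that call. A call that ends in step 1 or 2 is its own ideal run.

**Lemma 3.** Let $c\ge1+2\ln(192\kappa)$ and $\bar x=\Pi_{S,\lambda_j}(v)$. For all values of the shifts, the output $x$ of the ideal run satisfies

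$$\|x-\bar x\|\le\frac{\|w-\bar x\|}{12\sqrt\kappa}.\tag{10}$$

Moreover, $\|y_t-\hat x_t\|\le6\sqrt{q_j}\,\Delta$ at each of its steps.

*Proof:* For $j=H$ the map $G$ contracts by $1/33$, and (10) follows. The case $\Delta=0$ follows from (6).

Otherwise put $\beta=\lambda_{j+1}-\lambda_j$ and consider the Moreau envelope

$$M(y)=\min_x\Big\{h_S(x)+r(x)+\frac{\lambda_j}2\|x-v\|^2+\frac\beta2\|x-y\|^2\Big\}.$$

It is $\beta$-smooth, $(\beta/q_j)$-strongly convex and minimized at $\bar x$. Also $\hat x_t=y_t-\nabla M(y_t)/\beta$. Let

$$V_t=M(x_t)-M(\bar x)+\frac\beta{2q_j}\big\|x_{t-1}+\sqrt{q_j}(x_t-x_{t-1})-\bar x\big\|^2 .$$

The one-step inequality for Nesterov's constant-momentum method states that, for any $(x_{t-1},x_t)$, the choice $x_{t+1}=\hat x_t$ gives $V_{t+1}\le(1-q_j^{-1/2})V_t$ (d'Aspremont, Scieur & Taylor 2021, Chapter 4).

Rounding moves $x_{t+1}$ by at most $\tau\sqrt d$. By (7), the square root of each of the two parts of $V_{t+1}$ is $\sqrt{\beta/2}$-Lipschitz in $x_{t+1}$. Hence

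$$\sqrt{V_{t+1}}\le\Big(1-\frac1{2\sqrt{q_j}}\Big)\sqrt{V_t}+\tau\sqrt{\beta d}.$$

We have $V_0\le\beta\|w-\bar x\|^2$ and $\|x_t-\bar x\|^2\le2q_jV_t/\beta$. By (6), $3q_j\tau\sqrt d\le\|w-\bar x\|/(24\sqrt\kappa)$. Unrolling the recursion gives

$$\|x_t-\bar x\|\le\Big(\sqrt{2q_j}\,e^{-t/(2\sqrt{q_j})}+\frac1{24\sqrt\kappa}\Big)\|w-\bar x\|.$$

Since $T_j\ge(c-1)\sqrt{q_j}$ and $q_j\le32\kappa$, this proves (10). Finally, smoothness of $M$ gives

$$\|y_t-\hat x_t\|\le\|y_t-\bar x\|\le2\|x_t-\bar x\|+\|x_{t-1}-\bar x\|\le6\sqrt{q_j}\,\Delta.\qquad\square$$

**Lemma 4.** Let $c\ge1+2\ln(192\kappa)$. Define $\chi=5\cdot10^5d\kappa^4(3/4)^c$, $\delta_H=0$ and $\delta_j=T_j(c\delta_{j+1}+\chi)$. For fixed $(S,v,w)$, the call $\mathrm{Solve}_j(S,v,w)$ returns the output of its ideal run with probability at least $1-\delta_j$. The probability is over the descendants of $S$ and the shifts.

*Proof:* We use downward induction on $j$. There is nothing to prove if $j=H$ or $\Delta=0$.

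Draw all shifts in advance, one for each position in the recursion. For each $t$, execute steps (b) and (c) starting from the *ideal* pair $(y_t,v_t)$. Let $E_t$ be the event that the result differs from the ideal $x_{t+1}$. If no $E_t$ occurs, the actual and ideal runs coincide, by induction on $t$. It therefore suffices to show $\mathrm{Prob}(E_t)\le c\delta_{j+1}+\chi$.

The ideal pair is a function of $U_0,\dots,U_{t-1}$. Condition on these shifts. This does not change the law of the descendants of $S$, or of the shifts used in step $t$.

Let $\Psi$ be as in Lemma 2 for $(S,\lambda_{j+1},v_t)$, and let $u_l^\sharp$ be the exact solution of the $l$-th subproblem in step (b). Let $I_l$ be the indicator that the first $l$ inner calls satisfy (10), with $I_0=1$.

The pair $(u_{l-1},I_{l-1})$ is independent of $S_l$, of its descendants, and of the shifts of the $l$-th call. Given $u_{l-1}$ and $S_l$, the input of that call is fixed. By the induction hypothesis and Lemma 3, the call violates (10) with probability at most $\delta_{j+1}$. Thus $\mathrm{Prob}(I_c=0)\le c\delta_{j+1}$.

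If $I_l=1$, the Lipschitz bound on $\Psi$ gives

$$\Psi(u_l)\le\Psi(u_l^\sharp)+\tfrac16\|u_{l-1}-u_l^\sharp\|\le\tfrac76\Psi(u_l^\sharp)+\tfrac16\Psi(u_{l-1}).$$

Since $I_l\le I_{l-1}$, Lemma 2 yields $\mathbb E[I_l\Psi(u_l)]\le\frac34\mathbb E[I_{l-1}\Psi(u_{l-1})]$. By Lemma 3, $\Psi(u_0)\le12\sqrt{\kappa q_j}\,\Delta$. Therefore

$$\mathbb E\big[I_c\|u_c-\hat x_t\|\big]\le12(3/4)^c\sqrt{\kappa q_j}\,\Delta .$$

The shift $U_t$ is independent of $(u_c,I_c)$. By a union bound over the coordinates, two points $x,x'$ are rounded differently with probability at most $\|x-x'\|_1/\tau\le\sqrt d\|x-x'\|/\tau$. Hence

$$\mathrm{Prob}(E_t)\le c\delta_{j+1}+2592\,d\kappa^2q_j^{3/2}(3/4)^c\le c\delta_{j+1}+\chi.\qquad\square$$

### 3.1 Linear convergence rate for every placement

Let $\boldsymbol x^\star=\mathbf 1\otimes x^\star$, and define

$$\boldsymbol s^\star=\mathbf 1\otimes\Big(x^\star-\frac\alpha n\sum_i\nabla f_i(x^\star)\Big),\qquad \boldsymbol y^\star=\eta\big(\boldsymbol s^\star-\boldsymbol x^\star+\alpha\nabla F(\boldsymbol x^\star)\big).$$

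These form a fixed point of (5) with $\boldsymbol z^\star=\boldsymbol s^\star$. The blocks of $\boldsymbol y^\star$ sum to zero, so $\boldsymbol y^\star$ lies in the range of $B$.

**Theorem 1.** Let Assumptions 1–3 hold. Take $\alpha\in(0,2/L)$, $p\in(0,1]$ and $\eta=\min\{1/2,\,2p\sqrt{\sigma/\gamma}\}$. Then iteration (5) satisfies

$$\mathbb E\|\boldsymbol x^k-\boldsymbol x^\star\|^2\le\frac97\,\zeta^k\Big(\|\boldsymbol s^0-\boldsymbol s^\star\|^2+\frac1{p^2}\|\boldsymbol y^\star\|_{B^\dagger}^2\Big),\qquad
\zeta=\max\Big\{1-\frac\gamma{80},\ 1-\frac{p\sqrt{\sigma\gamma}}{20}\Big\}.$$

*Proof:* Write $s,y,z$ for the deviations of $\boldsymbol s^k,\boldsymbol y^k,\boldsymbol z^k$ from the fixed point. A superscript $+$ marks the next iterate, and expectations are over $\theta_k$. Note that $y$ lies in the range of $B$. Put

$$\omega=p\sqrt\sigma,\qquad Q=I-A^2-B,\qquad Y=\|y\|_{B^\dagger}/p,\qquad C=\langle s,B^\dagger y\rangle/p^2 .$$

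The map $(I-\alpha\nabla F)\circ\mathrm{prox}_{\alpha R}$ is $\sqrt{1-\gamma}$-Lipschitz. Hence $z=s-\eta g+y$ for a vector $g$ with $\|s-g\|^2\le(1-\gamma)\|s\|^2$. Since $\eta\le1/2$,

$$\|s-\eta g\|^2=(1-\eta)\|s\|^2+\eta\|s-g\|^2-\eta(1-\eta)\|g\|^2\le(1-\eta\gamma)\|s\|^2-\frac\eta2\|g\|^2 .$$

Direct expansion gives $\mathbb E\|s^+\|^2=\|z\|^2-p\|z\|_B^2-p\|z\|_Q^2$ and $\mathbb E(Y^+)^2=Y^2-2\langle y,z\rangle+p\|z\|_B^2$. Adding these,

$$\mathbb E\big[\|s^+\|^2+(Y^+)^2\big]\le(1-\eta\gamma)\|s\|^2+Y^2-\frac\eta2\|g\|^2-\|y\|^2-p\|z\|_Q^2.\tag{11}$$

For the cross term,

$$\mathbb EC^+=C+Y^2-\frac\eta{p^2}\langle g,B^\dagger y\rangle-\frac1p\langle(I-A)z,B^\dagger y\rangle-\langle Az,B^\dagger Bz\rangle .$$

All these matrices commute, and $I-A=(I+A)^{-1}(B+Q)$ with $\|(I+A)^{-1}\|\le1$. We also have $\|B^\dagger y\|\le pY/\sqrt\sigma$, $\|y\|\le pY$ and $Q\preceq4B/\sqrt\sigma$. Consequently

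$$\mathbb EC^+\ge C+Y^2-\frac\eta\omega\|g\|Y-\|z\|Y-2\sigma^{-1/4}\|z\|_QY-\|z\|^2.\tag{12}$$

Let $\nu=\eta\gamma/8=\min\{\gamma/16,\ \omega\sqrt\gamma/4\}$. Then $\nu\eta\le\omega^2/2$, $\nu\le\omega/4$ and $\nu\le1/16$. Young's inequality gives

$$\frac{\nu\eta}\omega\|g\|Y\le\frac\eta2\|g\|^2+\frac\nu4Y^2,\qquad
2\nu\sigma^{-1/4}\|z\|_QY\le p\|z\|_Q^2+\frac\nu4Y^2,\qquad
\nu\|z\|Y\le\nu\|z\|^2+\frac\nu4Y^2 .$$

Set $V=\|s\|^2+Y^2-\nu C$. Combining (11), (12) and $\|z\|^2\le2\|s\|^2+2\|y\|^2$, we obtain

$$\mathbb EV^+\le V-4\nu\|s\|^2-\frac\nu4Y^2 .$$

Moreover $|\nu C|\le(\nu/\omega)\|s\|Y\le(\|s\|^2+Y^2)/8$. Hence $\mathbb EV^+\le(1-\nu/5)V=\zeta V$. The claim follows because $\|\boldsymbol x^k-\boldsymbol x^\star\|\le\|s\|$. $\square$

Take $\alpha=1/L$ and any $p\le\min\{1,1/\sqrt{\kappa\sigma}\}$. The expected number of communication steps is then $\mathcal O(\sqrt{\kappa/\sigma}\log\epsilon^{-1})$, for every $\kappa$. When $\kappa<1/\sigma$, the rate (2) gives only $\mathcal O(\sigma^{-1}\log\epsilon^{-1})$.

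### 3.2 Linear convergence rate for almost every placement

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, and set $c=\lceil C_0\ln(2d\kappa K/\delta)\rceil$. For all but a fraction $\delta$ of the $n!$ placements, NestLU satisfies, with probability at least $1-\delta$,

$$\|x^k-x^\star\|\le12^{-k}\|x^0-x^\star\|\qquad(0\le k\le K).$$

In particular, $\|x^K-x^\star\|\le\epsilon\|x^0-x^\star\|$.

*Proof:* One outer iteration makes at most $N_j\triangleq\prod_{i<j}cT_i$ calls at level $j$, and

$$N_j\le c^{2j}\sqrt{\lambda_j/\mu}=c^{2j}\sqrt{32\kappa/m_j}\qquad(1\le j\le H).\tag{13}$$

Since $c^{2(H-1)}\le q^{H-1}\le\kappa$, we have $N_H\le6c^2\kappa^2$. Unrolling the recursion of Lemma 4 gives

$$\delta_0=\frac\chi c\sum_{j=1}^HN_j\le12c\kappa^2\chi .$$

For $C_0$ large enough, both $c\ge1+2\ln(192\kappa)$ and $K\delta_0\le\delta^2$ hold.

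Draw $\pi$ uniformly and condition on $(h_1,\dots,h_n)$. By Lemma 1, the sample tree keeps its law. Let $\tilde x^0=x^0$, and let $\tilde x^{k+1}$ be the output of the ideal run of the $k$-th outer call, started at $\tilde x^k$. The point $\tilde x^k$ is independent of the sample tree and of the shifts of that call. By Lemma 4, the actual call started at $\tilde x^k$ returns $\tilde x^{k+1}$, except with probability $\delta_0$.

Hence $x^k=\tilde x^k$ for all $k\le K$, except with probability $\delta^2$, and Lemma 3 then gives the stated decay. By Markov's inequality, the failure probability given $\pi$ exceeds $\delta$ for at most a fraction $\delta$ of the placements. $\square$

### 3.3 Communication complexity analysis

**Theorem 3.** In the setting of Theorem 2, the following choices of $q$ and $m_1=q^{H-1}$ bound the total number of rounds.

(i) Let $q=4c^6$, and let $m_1$ be the largest power of $q$ not exceeding $\min\{D,\kappa\}$. The number of rounds is

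$$\mathcal O\big(c^8(D+\sqrt{D\kappa})K\big)=\tilde{\mathcal O}\Big(\Big(\frac{\sqrt\kappa}{(1-\rho)^{1/4}}+\frac1{\sqrt{1-\rho}}\Big)\log\epsilon^{-1}\Big).$$

(ii) For an integer $a\ge1$, let $q=c^2\lceil D^{2/a}\rceil$, and let $m_1$ be the largest power of $q$ not exceeding $\min\{D^2,\kappa\}$. The number of rounds is

$$\mathcal O\big(c^{3a+3}D^{1/a}(D+\Gamma\sqrt\kappa)K\big).$$

*Proof:* Apart from its inner calls, a call at level $j<H$ makes at most $1+2cT_j$ queries. All of them involve only labels of level $j$. A call at level $H$ makes $c$ queries. By Lemma 1 and (13), one outer iteration takes at most

$$6\sum_{j<H}N_{j+1}\varrho_j+2cN_H\varrho_H=\mathcal O\Big(c^2D\sqrt{\frac\kappa{m_1}}+c^2\sqrt{q\kappa}\sum_{j=1}^H\frac{c^{2j}\varrho_j}{\sqrt{m_j}}\Big)\tag{14}$$

rounds. The final broadcast adds at most $D$.

In case (i), $m_1>\min\{D,\kappa\}/q$, so the first term on the right of (14) is $\mathcal O(c^5(D+\sqrt{D\kappa}))$. Since $\varrho_j\le c^jm_j$, the sum is at most

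$$\sum_{j=1}^Hc^{3j}\sqrt{m_j}=c^3\sqrt{m_1}\sum_{j=1}^H2^{1-j}\le2c^3\sqrt D .$$

This proves the first bound in (i), and (4) gives the second.

In case (ii), $q^a>D^2\ge m_1$, so $H\le a$. The first term is at most $c^2\sqrt q(D+\sqrt\kappa)$. By (3), $\varrho_j\le\Gamma\sqrt{c^jm_j}$, so the sum is at most $2\Gamma c^{5a/2}$. It remains to use $\sqrt q\le2cD^{1/a}$ and $\Gamma\ge1/\sqrt2$. $\square$

The saving does not rely on heavy local computation. An outer iteration makes $\mathcal O(cN_H)=\mathcal O(c^{2H+1}\sqrt\kappa)$ queries, and each costs at most one gradient per agent and one proximal step. This is $\tilde{\mathcal O}(\kappa^{5/6})$ in case (i), where $c^{2(H-1)}\le\kappa^{1/3}$, and $\tilde{\mathcal O}(\sqrt\kappa)$ in case (ii) for fixed $a$. The corresponding count for FlexATC is $\mathcal O(\kappa)$.

One need not know whether the placement is exceptional. Run NestLU and (5) in alternate rounds, and let the leader test both candidates with (6), at a cost of $\mathcal O(D)$ rounds per test. Up to logarithmic factors, the combination has the better of the two complexities.

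### 3.4 Lower complexity bound

Take $r=0$ and the starting point $0$. We use a network version of the *zero-respecting* model of Carmon et al. (2020). Each agent has a set of known coordinates, which is initially empty.

- Between rounds, an agent may add the support of the gradient of its loss at any point supported on its known coordinates. It may do so any number of times.
- In a round, each agent learns all coordinates known to its neighbors.
- The output is supported on the coordinates known to one agent.

The model contains the usual linear-span methods, including FlexATC. It also contains NestLU, whose rounding maps $0$ to $0$. An algorithm may be randomized and may know the placement.

The next lemma is a version, with nonuniform spacings, of the chain construction used by Arjevani & Shamir (2015) and Scaman et al. (2017).

**Lemma 5.** Let $\kappa>1$ and $\vartheta=\sqrt{6/(\kappa-1)}$. Take spacings $\ell_0,\dots,\ell_{N-1}\in[1,1/\vartheta]$ and sets $Z_j\subseteq[n]$ with $|Z_j|\ge n/\ell_j^2$. There are quadratic losses on $\mathbb R^N$ satisfying Assumption 1 with these two properties.

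(a) The last coordinate of the solution satisfies $|x_N^\star|\ge\exp(-\vartheta\sum_j\ell_j)\,\|x^\star\|$.

(b) If some agent knows coordinate $N$ after $T$ rounds, then there are agents $i_0,\dots,i_{N-1}$ such that $\pi(i_j)\in Z_j$ and $\sum_j\mathrm{dist}(i_j,i_{j+1})\le T$.

*Proof:* Put $\varphi_j^\star=\exp(-\vartheta\sum_{l<j}\ell_l)$. Let $J_j=(\varphi_j^\star-\varphi_{j+1}^\star)/\ell_j$ for $j<N$, and let $J_N=0$ and $\ell_N=0$. For $1\le j\le N$ define

$$w_j=\frac{J_{j-1}-J_j}{\vartheta^2\varphi_j^\star}.$$

On $[0,1]$ we have $e^t-1\ge t+t^2/2$ and $1-e^{-t}\le t-t^2/3$. These give $w_j\ge(\ell_{j-1}+\ell_j)/3$ and $w_N\ge1/\vartheta$.

With $\varphi_0=1$ and $\varphi_j=x_j/\sqrt{w_j}$, let

$$f_i(x)=\frac\mu2\Big(\|x\|^2+\frac1{\vartheta^2}\sum_{j:\,i\in Z_j}\frac n{|Z_j|\ell_j}(\varphi_j-\varphi_{j+1})^2\Big).$$

Each coefficient $n/(|Z_j|\ell_j)$ is at most $\ell_j$. The quadratic part of the sum is therefore at most $2\sum_{j\ge1}(\ell_{j-1}+\ell_j)\varphi_j^2\le6\|x\|^2$. So $f_i$ is $\mu$-strongly convex and $\kappa\mu$-smooth.

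The definition of $w_j$ is exactly the stationarity condition of the average loss at $\varphi=\varphi^\star$. Hence $x_j^\star=\sqrt{w_j}\varphi_j^\star$, and

$$\|x^\star\|^2\le\sum_jw_j\varphi_j^\star=J_0/\vartheta^2\le1/\vartheta\le w_N .$$

This proves (a).

The known coordinates of an agent always form a prefix $\{1,\dots,j\}$. Local computation can add $j+1$ only if the index of the agent's loss lies in $Z_j$. Coordinates travel one edge per round. Tracing coordinate $N$ back to the agent that produced it, then coordinate $N-1$ from that agent, and so on, proves (b). $\square$

**Theorem 4.** Fix a connected graph, $L\ge\mu>0$, $\epsilon\le1/n$ and $\delta\in(0,1/2]$. There are quadratic losses satisfying Assumption 1, in dimension $\mathcal O(n\sqrt\kappa K)$, with the following property. For all but a fraction $\delta$ of the placements, every zero-respecting execution that reaches $\|x-x^\star\|\le\epsilon\|x^\star\|$ uses at least $D/2$ rounds. If $\Gamma\sqrt{\kappa-1}\ge10D$, it also uses

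$$\Omega\Big(\frac{\Gamma\sqrt\kappa\,\log\epsilon^{-1}}{\log^2(n\kappa K/\delta)}\Big)\quad\text{rounds}.$$

*Proof:* First take $f_i(x)=\frac\mu2\|x-e_i\|^2$ on $\mathbb R^n$. Missing one coordinate causes relative error at least $n^{-1/2}>\epsilon$. The agent that produces the output must therefore hear from every other agent, which takes at least $D/2$ rounds.

Now suppose $\Gamma\sqrt{\kappa-1}\ge10D$, so that $4\le4D/\Gamma\le1/\vartheta$. Put

$$X=\frac{\ln\epsilon^{-1}}{2\vartheta},\qquad b=\lceil\log_2(nX/\delta)\rceil,\qquad \Lambda=b(1+\log_2n).$$

We construct losses that force

$$T\ge\frac{\Gamma X}{8\Lambda}-2D.\tag{15}$$

The larger of this bound and $D/2$ is at least $\Gamma X/(40\Lambda)$, so the harder of the two families proves the theorem. If a chain below is empty, (15) is vacuous.

*Case 1: $\sqrt n<4D/\Gamma$.* Take the direct sum of $n-1$ chains, indexed by $i=2,\dots,n$. Each has $N=\lfloor X/\sqrt n\rfloor$ spacings equal to $\sqrt n\le1/\vartheta$. In chain $i$, the sets $Z_j$ alternate between $\{1\}$ and $\{i\}$.

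All chains have the same solution. By Lemma 5(a), missing the last coordinate of one chain causes relative error at least $\sqrt{\epsilon/(n-1)}>\epsilon$. Under every placement, some $f_i$ is held at distance at least $D/2$ from $f_1$. Lemma 5(b) gives

$$T\ge(N-1)D/2\ge\Gamma X/8-D,$$

which implies (15).

*Case 2: $4D/\Gamma\le\sqrt n$.* By (3), each agent $i$ has an integer $M_i$ with $\mathrm{rad}_i(M_i)\ge\Gamma\sqrt{M_i}$. The ball $\mathcal B_i$ of agents at distance less than $\mathrm{rad}_i(M_i)$ from $i$ has fewer than $M_i$ members.

Let $g_i$ be the power of two in $[2\sqrt{M_i},4\sqrt{M_i})$, and let $g=\max_ig_i$. Then $g\le4D/\Gamma\le\min\{\sqrt n,1/\vartheta\}$.

Build one chain from $P=\lfloor X/\Lambda\rfloor$ consecutive groups. Group $k$ has $b$ spacings, each equal to $\gcd(k,g)$. The spacings sum to at most $bP(1+\log_2g)\le X$. By Lemma 5(a), the last coordinate must be reached.

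Draw the sets $Z_j$ independently and uniformly among the sets of size $\lceil n/\ell_j^2\rceil\le2n/\ell_j^2$. Call a placement *hard* if, for every agent $i$ and every group $k$ divisible by $g_i$, some set of that group has no holder in $\mathcal B_i$.

Fix a placement. In such a group $\ell_j\ge g_i$, so each set has a holder in $\mathcal B_i$ with probability at most $2M_i/g_i^2\le1/2$. The placement thus fails to be hard with probability at most $nP2^{-b}\le\delta$. By averaging, we can fix the sets so that all but a fraction $\delta$ of the placements are hard.

For a hard placement, follow the sequence of agents from Lemma 5(b). Suppose it is at agent $i$ in group $k$, with $k+g_i\le P$. Some $k'\in(k,k+g_i]$ is divisible by $g_i$, so in group $k'$ the sequence visits an agent outside $\mathcal B_i$. Getting there costs a distance of at least

$$\Gamma\sqrt{M_i}\ge\Gamma g_i/4\ge\Gamma(k'-k)/4 .$$

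Start in group $1$ and repeat this step from each agent reached. The process stops only in a group with index above $P-g$. Hence $T\ge\Gamma(P-g)/4\ge\Gamma P/4-D$. Since $\Gamma\le D$, this implies (15). $\square$

Theorems 3(ii) and 4 match on every graph, up to polylogarithmic factors and the factor $D^{1/a}$. When the diameter term dominates, the lower bound also lacks the factor $\log\epsilon^{-1}$.

On a ring, $D=\Theta(n)$, $\Gamma=\Theta(\sqrt n)$ and $1-\rho=\Theta(n^{-2})$ for the lazy random walk. The exponent $1/4$ in Theorem 3(i) is therefore optimal among zero-respecting algorithms.

## 4 Conclusion

The complexity $\sqrt{\kappa/(1-\rho)}$ of FlexATC is forced only by exceptional placements of the losses. For almost every placement, local updates on nested neighborhoods reduce it to $\sqrt\kappa(1-\rho)^{-1/4}+(1-\rho)^{-1/2}$, up to logarithms, with no further condition on the losses. On each graph, $D+\Gamma\sqrt\kappa$ is nearly the exact order. For arbitrary placements, relaxing the adaptation step extends the acceleration of FlexATC to all condition numbers.

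The gain of NestLU is asymptotic. Its logarithmic factors are large, it needs a leader and a routing tree, and it brings no benefit when the spectral gap is constant. We have not tested it numerically. It remains open whether the factor $D^{1/a}$ can be removed, and whether a pure gossip method can attain the same bounds.
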